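# Strong Consistency of Recursive Least Squares with Variable-Rate Forgetting under Feedback, Weak Excitation, or Colored Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost-sure convergence of recursive least squares with variable-rate forgetting (VRF) is studied in three settings. Let $P_k$ be the covariance matrix of VRF, let $\beta_k\ge1$ be the reciprocal forgetting factors, and let $\rho_k=\beta_0\cdots\beta_k$. First, the noise is white, isotropic, and Gaussian, and the regressors and factors are generated from past data by arbitrary laws. For Lebesgue-almost every parameter, VRF converges to that parameter whenever $(1+\log\rho_k)P_{k+1}\to0$. Persistent excitation is not needed, and boundedness of this sequence is not sufficient. Second, for the same noise, with predetermined factors and bounded predetermined regressors, a series test is shown to be necessary and sufficient. Third, a counting condition characterizes the predetermined factors that give convergence for all stationary ergodic data whose noise is uncorrelated with the regressor, subject to moment and rank conditions. The first result is applied to self-tuning regulation with residual-driven forgetting.

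## 1 Introduction

Recursive least squares (RLS) underlies much of on-line identification and adaptive control [1]. When the parameters may change, old data are discounted, and the discount is often adjusted from the residuals [2,3]. Bruce, Goel, and Bernstein [4] placed such rules in a common framework, called RLS with variable-rate forgetting (VRF). They gave one sufficient condition and one necessary condition for convergence in probability. Their analysis assumes persistent excitation, white Gaussian noise, and regressors and factors that are fixed in advance. It therefore does not cover an adaptive loop. Related work [5,6] treats stability and robustness, mainly under persistency.

Much more is known without forgetting. For predetermined regressors, RLS converges almost surely if its covariance tends to zero [7,8]. Under feedback, Lai and Wei [9] require that the smallest eigenvalue of the information matrix dominate the logarithm of the largest, and they show by example that RLS can fail otherwise. Sternby [10] showed that, for Gaussian noise and almost every parameter, a vanishing covariance is nevertheless enough. Kumar [11] used this fact to analyze a broad class of adaptive controllers; see [12] for recent developments.

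Sternby's argument needs the estimate to be a posterior mean, a property that forgetting destroys. The weighted algorithm of [13] does not fill this gap, since it favors old data over new. The bounds of [14] allow both discounting and feedback, but they contain a log-determinant that grows even when nothing is forgotten.

The first contribution of this paper is Theorem 1, which extends Sternby's theorem to VRF. It assumes white isotropic Gaussian noise, allows every causal feedback law and forgetting rule, and holds for almost every parameter. The logarithm of the total forgetting takes the place of the logarithm in the Lai–Wei condition. Theorem 2 shows that this order cannot be improved. Corollary 1 gives a cap under which any causal rule converges exactly when RLS does, and Section 6 applies it to a self-tuning regulator.

The second contribution is Theorem 3. For the same noise, predetermined factors, and bounded predetermined regressors, it gives a necessary and sufficient condition for almost-sure convergence, with no persistency assumption.

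The third contribution is Theorem 4, which determines the predetermined factors that work for all stationary ergodic data. The answer is the condition that Jamison, Orey, and Pruitt [15] found for independent variables. The usual sufficient condition for weighted ergodic averages [16] is strictly stronger.

All results concern a constant parameter. The condition in Theorem 1 is sufficient and of sharp order, but it is not claimed to be necessary for each individual feedback law.

Throughout, $\|x\|_A^2\triangleq x^{\rm T}Ax$, inequalities between symmetric matrices are in the positive-semidefinite order, and $\#$ denotes cardinality. The symbols $O_{\rm p}$ and $o_{\rm p}$ denote orders in probability.

## 2 Problem Formulation

Let $\theta,\theta_0\in\mathbb R^n$ and let $P_0$ be positive definite. For all $k\ge0$, let $\phi_k\in\mathbb R^{p\times n}$, $\beta_k\ge1$, and $y_k=\phi_k\theta+\nu_k$. With $e_k\triangleq y_k-\phi_k\theta_k$, VRF is given by [4]

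$$P_{k+1}^{-1}=\beta_k^{-1}P_k^{-1}+\phi_k^{\rm T}\phi_k,\qquad \theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}e_k. \tag{1}$$

Define $\rho_{-1}\triangleq1$ and

$$\rho_k\triangleq\prod_{i=0}^k\beta_i,\qquad Q_k\triangleq\frac{P_{k+1}}{\rho_k},\qquad h_k\triangleq\lambda_{\min}(P_{k+1}^{-1}),\qquad x_k\triangleq\theta_{k+1}-\theta .$$

Induction on (1) gives

$$Q_k^{-1}=P_0^{-1}+\sum_{i=0}^k\rho_i\phi_i^{\rm T}\phi_i,\qquad x_k=Q_k\Big(P_0^{-1}(\theta_0-\theta)+\sum_{i=0}^k\rho_i\phi_i^{\rm T}\nu_i\Big). \tag{2}$$

Hence $Q_k$ is nonincreasing and $\rho_kh_k=1/\lambda_{\max}(Q_k)$ is nondecreasing.

Let $\hat\theta_k,\hat P_k,\hat e_k$ be produced by ordinary RLS, that is, by (1) with all factors equal to one and the same data and initial values. Then (2) implies

$$\hat P_{k+1}\le P_{k+1}\le\rho_k\hat P_{k+1}. \tag{3}$$

**Definition 1.** Let $\omega$ be a random element that is independent of the noise and whose law does not depend on $\theta$, and let $\mathcal F_k$ be generated by $\omega,y_0,\dots,y_{k-1}$. A sequence is *causal* if its $k$th term is a measurable function of $\omega,y_0,\dots,y_{k-1}$, where the function does not depend on $\theta$. A sequence is *predetermined* if it is deterministic.

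The element $\omega$ represents commands, dither, and initial conditions. Except in Section 5, the $\nu_k$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors with $\sigma>0$. By scaling, the proofs take $\sigma=1$.

## 3 Consistency of VRF under Feedback

Define

$$S_k\triangleq I_p+\beta_k\phi_kP_k\phi_k^{\rm T},\qquad \hat S_k\triangleq I_p+\phi_k\hat P_k\phi_k^{\rm T},\qquad \chi_k\triangleq\sigma^{-2}\|\hat e_k\|^2_{\hat S_k^{-1}},$$

$$g_k\triangleq\log\frac{\det S_k}{\det\hat S_k},\qquad \Gamma_k\triangleq\sum_{i=0}^k\frac{\rho_i}{\rho_k}g_i,\qquad \Lambda_k\triangleq\log(2+\log_2\rho_k).$$

**Theorem 1.** *Let $(\phi_k)$ and $(\beta_k)$ be causal. Then $0\le\Gamma_k\le n\log\rho_k$. Furthermore, for Lebesgue-almost every $\theta$, the following statements hold with probability one.*

*i) There is a finite random variable $C$ such that, for all $k\ge0$,*

$$\|\theta_{k+1}-\hat\theta_{k+1}\|^2_{P_{k+1}^{-1}}\le\sigma^2(\Gamma_k+8\Lambda_k+C). \tag{4}$$

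*ii) If $(\Gamma_k+\Lambda_k)P_{k+1}\to0$, then $\theta_k\to\theta$. In particular, $\theta_k\to\theta$ if $(1+\log\rho_k)P_{k+1}\to0$.*

*iii) If $\sup_k\rho_k<\infty$, then $\theta_k\to\theta$ if and only if $P_k\to0$.*

*If $\beta_k$ may also depend on $y_k$, then i) and the first assertion of ii) hold with $\Gamma_k$ replaced by $\Gamma_k+\sum_{i=0}^k\rho_k^{-1}(\rho_i-\rho_{i-1})\chi_i$.*

The proof compares VRF with RLS through the quantity

$$H_k\triangleq\sup_{\vartheta\in\mathbb R^n}\Big(\|\vartheta-\theta_k\|^2_{P_k^{-1}}-\|\vartheta-\hat\theta_k\|^2_{\hat P_k^{-1}}\Big).$$

Note that $H_0=0$. Taking $\vartheta=\hat\theta_k$ gives $H_k\ge\|\theta_k-\hat\theta_k\|^2_{P_k^{-1}}$.

**Lemma 1.** *Let $\sigma=1$. For all data and all $k\ge0$,*

$$H_{k+1}\le\beta_k^{-1}H_k+\chi_k-\|e_k\|^2_{S_k^{-1}}. \tag{5}$$

**Proof.** Apply Lemma A.1 to VRF and to RLS, and subtract. The term $\|y_k-\phi_k\vartheta\|^2$ cancels, so the expression maximized in $H_{k+1}$ equals

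$$\beta_k^{-1}\|\vartheta-\theta_k\|^2_{P_k^{-1}}-\|\vartheta-\hat\theta_k\|^2_{\hat P_k^{-1}}+\chi_k-\|e_k\|^2_{S_k^{-1}}.$$

Since $\beta_k\ge1$, the sum of the first two terms is at most $H_k/\beta_k$. □

**Proof of Theorem 1.** By (3), $g_k\ge0$. Since $\det S_k=\beta_k^n\det P_k/\det P_{k+1}$ and $\det\hat S_k=\det\hat P_k/\det\hat P_{k+1}$,

$$\Gamma_k\le\sum_{i=0}^kg_i=n\log\rho_k+\log\frac{\det\hat P_{k+1}}{\det P_{k+1}}\le n\log\rho_k .$$

Now let $\theta\sim\mathcal N(\theta_0,P_0)$ be independent of $\omega$ and the noise. By Fubini's theorem, it suffices to prove i)–iii) almost surely under this law. By Lemma A.2, given $\mathcal F_k$, $y_k\sim\mathcal N(\phi_k\hat\theta_k,\hat S_k)$. Define

$$\xi_k\triangleq\chi_k-\|e_k\|^2_{S_k^{-1}}-g_k .$$

Then $e^{\xi_k/2}$ is the ratio of the $\mathcal N(\phi_k\theta_k,S_k)$ density to the $\mathcal N(\phi_k\hat\theta_k,\hat S_k)$ density at $y_k$. Hence $\mathbb E[e^{\xi_k/2}\mid\mathcal F_k]=1$. Multiplying (5) by $\rho_k$ and summing gives

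$$H_{k+1}\le\Gamma_k+\frac{M_k}{\rho_k},\qquad M_k\triangleq\sum_{i=0}^k\rho_i\xi_i .$$

We bound $M_k$ separately on geometric ranges of $\rho_k$, as in [17]. For $j\ge1$, Jensen's inequality shows that

$$\exp\Big(2^{-j-1}\sum_{i=0}^k\mathbf 1\{\rho_i\le2^j\}\rho_i\xi_i\Big)$$

is a supermartingale with mean at most one. Let $\delta\in(0,1)$. By Ville's maximal inequality and a union bound, with probability at least $1-\delta$,

$$M_k\le2^{j+1}\log\frac{j(j+1)}{\delta}\quad\text{for all $j,k$ such that }\rho_k\le2^j .$$

Taking $j=1+\lfloor\log_2\rho_k\rfloor$ gives $M_k/\rho_k\le8\Lambda_k+4\log(1/\delta)$. Since $\delta$ is arbitrary, i) follows.

Under the hypothesis of ii), $P_k\to0$, and (4) implies $\theta_k-\hat\theta_k\to0$. By (3), $\hat P_k\to0$, and thus $\hat\theta_k\to\theta$ by Lemma A.2. This proves ii) and the sufficiency in iii).

If $\rho_k$ is bounded and $P_k\not\to0$, then (3) gives $\lim_k\hat P_k\ne0$. On this event, the conditional law of $\theta$ given all the data has no atoms. Hence $\theta_k\to\theta$ has conditional probability zero, which proves iii).

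Finally, let $\beta_k$ depend on $y_k$. Define $S_k^0,g_k^0,\xi_k^0$ as above with $\beta_k$ replaced by $1$. Then $0\le g_k^0\le g_k$, $\mathbb E[e^{\xi_k^0/2}\mid\mathcal F_k]=1$, and $S_k\le\beta_kS_k^0$. Thus (5) implies

$$\rho_kH_{k+1}\le\rho_{k-1}(H_k+g_k^0+\xi_k^0)+(\rho_k-\rho_{k-1})\chi_k .$$

Since $\rho_{i-1}$ is $\mathcal F_i$-measurable, the preceding argument applies to $\sum_i\rho_{i-1}\xi_i^0$. □

For $\beta_k\equiv1$, iii) is Sternby's theorem. The example in [9] shows that the exceptional set of parameters cannot be removed, even in this case.

The next result turns Theorem 1 into a design rule. Let

$$\mathcal U\triangleq\Big\{v\in\mathbb R^n:\sum_{k\ge0}\|\phi_kv\|^2<\infty\Big\}$$

be the subspace of directions that receive finite excitation.

**Corollary 1.** *Let $(\phi_k)$ be causal, and let $(\bar\beta_k)\subset[1,\infty)$ be an arbitrary causal sequence of proposed factors. Define*

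$$\beta_k\triangleq\max\big\{\beta\in[1,\bar\beta_k]:\ \lambda_{\min}(P_k^{-1})\ge\beta\log^2(\beta\rho_{k-1})\big\}. \tag{6}$$

*Then, for almost every $\theta$, with probability one, $(\theta_k)$ is bounded and $\operatorname{dist}(\theta_k-\theta,\mathcal U)\to0$. Furthermore, $\theta_k\to\theta$ if and only if $\mathcal U=\{0\}$, which is also the condition for $\hat\theta_k\to\theta$.*

**Proof.** By induction, the set in (6) contains $1$ and $h_k\ge\log^2\rho_k$. If $\rho_k\to\infty$, then $\theta_k\to\theta$ by Theorem 1.

Suppose that $\rho_k$ is bounded. By (3) and (4), $\|\theta_k-\hat\theta_k\|_{\hat P_k^{-1}}$ is bounded. Since $\hat P_k^{-1}$ is nondecreasing, $\theta_k-\hat\theta_k$ is bounded, and each of its limit points lies in $\mathcal U$.

By Lemma A.2, $\hat\theta_k-\theta$ converges to a vector of the form $v=\hat P_\infty w$. Since $\hat P_\infty\le\hat P_k$, we have $\|v\|^2_{\hat P_k^{-1}}\le w^{\rm T}\hat P_\infty w$ for all $k$, and thus $v\in\mathcal U$. This proves the first assertion, as well as convergence of both algorithms when $\mathcal U=\{0\}$. If $\mathcal U\ne\{0\}$, then $\hat P_\infty\ne0$, and both algorithms fail as in the proof of iii). □

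The following result shows that the order $\log\rho_k$ in Theorem 1 is sharp. Its feedback law adapts the example of Lai and Wei [9], which fails at a particular parameter. With forgetting, the failure can be made to occur at every parameter.

**Theorem 2.** *Let $n=2$, $p=1$, and $\gamma>0$. There are predetermined factors and causal regressors $\phi_k=[1\ \ u_k]$, $|u_k|\le1$, such that $P_k\to0$ and, for all $k\ge0$,*

$$h_k\ge\gamma\log\rho_k,\qquad\lambda_{\min}(\hat P_k^{-1})\ge k/2-1,$$

*and such that, for every $\theta$, almost surely, $\limsup_k\|\theta_k-\theta\|\ge\sigma/(9\sqrt\gamma)$.*

**Proof.** Let $\Delta\triangleq1/(3\sqrt\gamma)$. The experiment is built in stages $j=1,2,\dots$. Suppose that the stages before $j$ are fixed, and let $A$ be the value of $P_k^{-1}$ at the start of stage $j$. Let $T$ be a large even integer, $\ell\triangleq2\gamma\log T$, and $m\triangleq\lceil\sqrt T\rceil$.

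The stage begins with $T$ steps in which $\beta_k=1$ and $u_k$ alternates between $1$ and $-1$. These steps add $TI_2$ to $P_k^{-1}$. Let $\theta_*$ be the resulting estimate.

The stage ends with $m$ further steps, indexed by $i=0,\dots,m-1$. The first of these uses the factor $T/\ell$, and the others use the factor $1$. Define

$$r_i\triangleq y_i-\phi_i\theta_*,\qquad B\triangleq\ell I_2+(\ell/T)A .$$

By Lemma A.1, the estimate after $i$ of these steps is $\theta_*+[a\ \ b]^{\rm T}$, where $(a,b)$ minimizes

$$J_i(a,b)\triangleq\big\|[a\ \ b]^{\rm T}\big\|_B^2+\sum_{l<i}(r_l-a-bu_l)^2 .$$

Let $\alpha_i$ minimize $J_i(\cdot,\Delta)$, and let $u_i$ be $-\alpha_i/\Delta$ clipped to $[-1,1]$. This feedback law does not involve $\theta$.

The estimates below hold as $T\to\infty$, uniformly over $\|\theta\|\le j$. Since $A$ has a deterministic bound, $B=\ell I_2+o(1)$. By (2), $\theta_*-\theta=O_{\rm p}(T^{-1/2})$, and thus $\max_i|r_i-\nu_i|=O_{\rm p}(T^{-1/2})$.

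Define $\alpha_0'\triangleq\alpha_0=-B_{12}\Delta/B_{11}$ and $\alpha_{i+1}'\triangleq\alpha_i'+r_i/(B_{11}+i+1)$. By Kolmogorov's inequality, $\max_i|\alpha_i'|=o_{\rm p}(1)$. On the event $\max_i|\alpha_i'|\le\Delta$, induction with the scalar case of Lemma A.1 gives $\alpha_i=\alpha_i'$, $\alpha_i+\Delta u_i=0$, and

$$\min_aJ_m(a,\Delta)\le B_{22}\Delta^2+\sum_ir_i^2-\sum_i\frac{r_i^2}{B_{11}+i+1}.$$

On the other hand, $\min_aJ_m(a,0)\ge\sum_ir_i^2-(\sum_ir_i)^2/m$. Furthermore,

$$B_{22}\Delta^2=\big(\tfrac29+o(1)\big)\log T,\qquad \frac{(\sum_ir_i)^2}{m}=O_{\rm p}(1),$$

$$\sum_i\frac{r_i^2}{B_{11}+i+1}=\big(\tfrac12+o_{\rm p}(1)\big)\log T,$$

where the last estimate follows from Chebyshev's inequality. Hence, with probability tending to one, the convex quadratic $b\mapsto\min_aJ_m(a,b)$ is larger at $0$ than at $\Delta$. Its minimizer then exceeds $\Delta/2$.

Choose $T$ so large that the error at the end of the stage is at least $\Delta/3$ with probability at least $1-1/j$, for all $\|\theta\|\le j$. Require also that $1\le\ell\le T$, that $T\ge2^j$, and that $T$ exceed the product of all earlier factors. For every $\theta$, the error is then at least $\Delta/3$ infinitely often, almost surely.

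From the forgetting step of stage $j$ until that of stage $j+1$, we have $h_k\ge\ell$ and $\rho_k\le T^2$. Thus $h_k\ge\gamma\log\rho_k$ and $h_k\to\infty$. Finally, at least half of the first $k$ steps use the alternating input, which gives the bound on $\hat P_k^{-1}$. □

By [9], ordinary RLS converges on these data for every $\theta$. By Theorem 3 below, so does VRF if a recorded input sequence from this experiment is replayed with independent noise. The failure therefore requires both forgetting and feedback.

## 4 Consistency of VRF with Predetermined Regressors

**Theorem 3.** *Let $(\phi_k)$ and $(\beta_k)$ be predetermined, and assume that $(\phi_k)$ is bounded. Then the following statements are equivalent:*

*i) For every $\theta_0$, $\theta_k\to\theta$ almost surely.*

*ii) $P_k\to0$ and, for all $\varepsilon>0$,*

$$\sum_{k=0}^\infty\Big(1-\frac1{\beta_k}\Big)\exp\Big(-\frac{\varepsilon}{\lambda_{\max}(P_{k+1})}\Big)<\infty. \tag{7}$$

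*The implication ii) ⟹ i) holds without boundedness.*

For $\beta_k\equiv1$, the series vanishes and ii) is the condition of [7,8]. The proof uses a blocking argument, as in Prokhorov's form of the strong law [18]. Call $\{k:2^j\le\rho_k<2^{j+1}\}$ the $j$th *epoch*. Let $\mathcal J$ index the nonempty epochs, and let $t_j$ be the first element of epoch $j$.

**Lemma 2.** *The series (7) converges for all $\varepsilon>0$ if and only if $\sum_{j\in\mathcal J}e^{-\varepsilon h_{t_j}}<\infty$ for all $\varepsilon>0$.*

**Proof.** On epoch $j$, we have $h_k\ge h_{t_j}/2$ and $\sum(1-1/\beta_k)\le1+\log2$. This proves sufficiency.

Conversely, let $j\ge2$ and consider the indices $k\le t_j$ such that $\rho_k\ge\rho_{t_j}/4$. For these indices, $h_k\le4h_{t_j}$ and

$$\sum\Big(1-\frac1{\beta_k}\Big)\ge\sum\frac{\rho_k-\rho_{k-1}}{\rho_{t_j}}\ge\frac34 .$$

Each $k$ is used for at most three values of $j$. □

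**Lemma 3.** *Assume that $(\phi_k)$ is bounded and that i) of Theorem 3 holds, and let $c\triangleq1/(128n^2)$. For all sufficiently large $t$, there are $s>t$ and a unit vector $w$ such that*

$$\operatorname{var}(w^{\rm T}x_s\mid\nu_0,\dots,\nu_t)\ge\sigma^2c/h_t,\qquad\rho_sh_s\le\rho_th_t/c. \tag{8}$$

**Proof.** Comparing different values of $\theta_0$ in (2) shows that $Q_k\to0$. Since $x_k$ is Gaussian and tends to zero, $\operatorname{var}(x_k)\to0$.

By (2), $\operatorname{var}(x_k)\ge P_{k+1}\phi_k^{\rm T}\phi_kP_{k+1}$. Thus $P_{k+1}\phi_k^{\rm T}\to0$, and boundedness gives $\eta_k\triangleq\lambda_{\max}(\phi_kP_{k+1}\phi_k^{\rm T})\to0$. Since $\rho_k\phi_k^{\rm T}\phi_k\le\eta_kQ_k^{-1}$, it follows that $Q_k\ge(1-\eta_k)Q_{k-1}$.

For $k\ge t$, let $X_k\triangleq Q_t^{-1/2}Q_kQ_t^{-1/2}$. This sequence decreases from $I_n$ to $0$, and $\|X_k-X_{k-1}\|\le\eta_k$. Let $w$ be a unit eigenvector of $Q_t$ for its largest eigenvalue $1/(\rho_th_t)$.

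Apply Lemma A.3 to the linear interpolation of $(X_k)$. During step $k$, $w^{\rm T}(X-X^2)w$ varies by at most $3\eta_k$. Hence, for all large $t$, there is an integer $s>t$ such that $w^{\rm T}(X_s-X_s^2)w\ge c$.

By (2) and monotonicity of $\rho_k$, the conditional variance in (8) is at least

$$\rho_t\,w^{\rm T}Q_s(Q_s^{-1}-Q_t^{-1})Q_sw=\frac{w^{\rm T}(X_s-X_s^2)w}{h_t}\ge\frac c{h_t}.$$

Finally, $w^{\rm T}X_sw\ge c$ implies $\lambda_{\max}(Q_s)\ge c\lambda_{\max}(Q_t)$, which is the second inequality in (8). □

**Proof of Theorem 3.** To prove ii) ⟹ i), note that $Q_k\le P_{k+1}\to0$. It thus suffices to consider $z_k\triangleq Q_k\sum_{i\le k}\rho_i\phi_i^{\rm T}\nu_i$.

Fix $t$, let $r\triangleq2\rho_t$, and consider the indices $k\ge t$ such that $\rho_k\le r$. Take $\zeta\sim\mathcal N(0,rP_0)$ and $\nu_i'\sim\mathcal N(0,(r/\rho_i-1)I_p)$, independent of one another and of the noise, and define

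$$z_k^\pm\triangleq z_k\pm Q_k\Big(P_0^{-1}\zeta+\sum_{i\le k}\rho_i\phi_i^{\rm T}\nu_i'\Big).$$

For $k\le l$, (2) gives $\operatorname{cov}(z_k^\pm,z_l^\pm)=rQ_l$. Hence, for each unit vector $v$, the sequence $v^{\rm T}z_k^\pm$ has the law of a Brownian motion sampled at the times $rv^{\rm T}Q_kv\le2/h_t$. Since $z_k=(z_k^++z_k^-)/2$,

$$\mathbb P\Big(\sup_{k\ge t,\ \rho_k\le2\rho_t}|v^{\rm T}z_k|>\varepsilon\Big)\le4e^{-\varepsilon^2h_t/4}. \tag{9}$$

If $\rho_k$ is bounded, let $t\to\infty$ in (9). Otherwise, take $t=t_j$ and use Lemma 2 and the Borel–Cantelli lemma. In both cases, $z_k\to0$ almost surely.

To prove i) ⟹ ii), note that (8) and $\operatorname{var}(x_s)\to0$ imply $h_t\to\infty$. Let $\varepsilon>0$. Choose $T$ such that Lemma 3 applies and $h_t\ge1$ for all $t\ge T$, and such that $\mathbb P(\sup_{k\ge T}\|x_k\|\le\varepsilon)\ge1/2$. For $h\ge1$, define

$$m(h)\triangleq\#\{j\in\mathcal J:t_j\ge T,\ h_{t_j}\le h\},\qquad d\triangleq\lceil\log_2(h/c)\rceil+1 .$$

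For each $j$ counted by $m(h)$, Lemma 3 gives $s_j$ and $w_j$ with $\rho_{s_j}\le\rho_{t_j}h/c<2^{j+d}$. Retaining every $d$th such $j$ yields at least $m(h)/d$ disjoint intervals $(t_j,s_j]$.

A standard normal variable $Z$ satisfies $\mathbb P(|Z|>a)\ge\frac14e^{-a^2}$ for all $a\ge0$. Hence, given $\nu_0,\dots,\nu_{t_j}$, the event $|w_j^{\rm T}x_{s_j}|>\varepsilon$ has probability at least $q\triangleq\frac14e^{-\varepsilon^2h/c}$. Successive conditioning gives $\frac12\le(1-q)^{m(h)/d}$, and therefore

$$m(h)\le4d\,e^{\varepsilon^2h/c}.$$

Consequently, $\sum_je^{-\varepsilon'h_{t_j}}<\infty$ for all $\varepsilon'>\varepsilon^2/c$. Since $\varepsilon$ is arbitrary, Lemma 2 implies (7). □

**Corollary 2.** *Under the assumptions of Theorem 3, let $\rho_k\to\infty$. Then $h_k/\log\log\rho_k\to\infty$ implies i). If $(\beta_k)$ is bounded and $(h_k)$ is nondecreasing, then the converse holds.*

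**Proof.** The condition gives $P_k\to0$ and $h_{t_j}/\log j\to\infty$, so Lemma 2 and Theorem 3 apply.

Under the additional assumptions, $\mathcal J$ has bounded gaps and $e^{-\varepsilon h_{t_j}}$ is nonincreasing. Summability then implies $je^{-\varepsilon h_{t_j}}\to0$ for all $\varepsilon>0$. Thus $h_{t_j}/\log j\to\infty$, and the conclusion follows by monotonicity of $h_k$. □

Hence the information must dominate $\log\log\rho_k$ in open loop, whereas Theorem 2 shows that no multiple of $\log\rho_k$ is enough under feedback.

## 5 Consistency of VRF with Colored Noise

In this section, the noise need not be white or Gaussian. Define

$$W_k\triangleq\sum_{i=0}^k\rho_i,\qquad N_k\triangleq\frac{W_k}{\rho_k},\qquad K_h\triangleq\{k\ge0:N_k\le h\}.$$

The number $N_k$ is the memory length of VRF, and it satisfies $N_{k+1}=N_k/\beta_{k+1}+1\le N_k+1$.

**Theorem 4.** *Let $(\beta_k)$ be predetermined. Then the following statements are equivalent:*

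*i) $\theta_k\to\theta$ almost surely, for all $n$ and $p$, whenever $(\phi_k,\nu_k)$ is stationary and ergodic with $\mathbb E\|\phi_0\|^2<\infty$, $\mathbb E\phi_0^{\rm T}\phi_0>0$, $\mathbb E\|\phi_0^{\rm T}\nu_0\|<\infty$, and $\mathbb E\phi_0^{\rm T}\nu_0=0$.*

*ii) $\theta_k\to\theta$ almost surely whenever $n=p=1$, $\phi_k\equiv1$, and $(\nu_k)$ is bounded, stationary, ergodic, and zero-mean.*

*iii) There is $C<\infty$ such that $\#K_h\le Ch$ for all $h\ge1$.*

The proof requires the following ergodic theorem. Its covering argument is that of Nagel and Stein [19], as used for moving averages in [20]. The additional observation is that $N_{k+1}\le N_k+1$ reduces their cone condition to iii).

**Lemma 4.** *Assume iii). Let $\mathsf T$ be an ergodic measure-preserving map of a probability space, and let $f$ be integrable. Then, almost surely,*

$$\mathcal A_kf\triangleq W_k^{-1}\sum_{i=0}^k\rho_i\,f\circ\mathsf T^i\to\mathbb Ef .$$

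**Proof.** Let $(a_i)_{i\in\mathbb Z}$ be nonnegative with finite support, and let $\lambda>0$ and $k_0\ge0$. Let $E$ be the finite set of integers $x$ such that $W_k^{-1}\sum_{i=0}^k\rho_ia_{x+i}>\lambda$ for some $k\le k_0$.

Since $\rho_i$ is nondecreasing, summation by parts writes this average as

$$\sum_{l=1}^{k+1}\mu_l\,(a_{x+k-l+1}+\dots+a_{x+k}),$$

where $\mu_l\ge0$, $\sum_l\mu_l=1/N_k$, and $\sum_ll\mu_l=1$. Hence, for $x\in E$, one of the sums in parentheses exceeds $\lambda(l+N_k)/2$. Let $I_x$ be the interval of $\lceil l+N_k\rceil$ integers that ends at $x+k$. Then

$$N_k\le\#I_x,\qquad\sum_{i\in I_x}a_i>\lambda\,\#I_x/4 .$$

Select disjoint intervals from the $I_x$ greedily, in order of decreasing length. Each $I_x$ meets a selected interval $I$ of length $h\ge\#I_x$. Then $k\in K_h$, and $x+k$ lies in the interval of length $3h$ centered on $I$. Therefore $-x$ lies in a translate, determined by $I$, of

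$$K_h+\{0,\dots,3h-1\}\subset K_{4h}.$$

Each selected interval thus accounts for at most $4Ch$ points of $E$, and so $\#E\le16C\lambda^{-1}\sum_ia_i$.

Following [21], take $a_i=|f|\circ\mathsf T^i$ for $0\le i\le L+k_0$, and $a_i=0$ otherwise. Take expectations, divide by $L+1$, and let $L\to\infty$ and then $k_0\to\infty$. This gives

$$\mathbb P\big(\sup_k\mathcal A_k|f|>\lambda\big)\le16C\lambda^{-1}\mathbb E|f|. \tag{10}$$

By iii), $N_k\to\infty$. For bounded $g$, summation by parts gives $|\mathcal A_k(g-g\circ\mathsf T)|\le2\|g\|_\infty/N_k\to0$. By ergodicity, these functions and the constants span a dense subspace of $L^1$. The conclusion now follows from (10). □

**Proof of Theorem 4.** To prove iii) ⟹ i), divide $Q_k^{-1}$ and the vector in parentheses in (2) by $W_k\ge k+1$. By Lemma 4, they converge to $\mathbb E\phi_0^{\rm T}\phi_0$ and $0$, respectively. The implication i) ⟹ ii) is immediate.

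To prove ii) ⟹ iii), suppose that iii) fails. For each $j\ge1$, there are then a positive integer $l_j$ and $4^j$ elements of $K_{l_j}$ that exceed $j$ and are at least $l_j$ apart.

Let $U_{j,i}$, for $j\ge1$ and $i\in\mathbb Z$, be independent Bernoulli variables with means $2^{-j}/(16l_j)$. Let $b_i=1$ if $U_{j,i'}=1$ for some $j$ and some $i'\in[i-2l_j,i)$, and let $b_i=0$ otherwise. Then $(b_i)$ is a stationary function of an independent, identically distributed sequence, and is thus ergodic. Furthermore, $\mathbb Eb_0\le1/8$. Define $\nu_i\triangleq b_i-\mathbb Eb_0$.

For the $4^j$ chosen values of $k$, the intervals $(k-l_j,k]$ are disjoint. The probability that $U_{j,\cdot}$ vanishes on all of them is at most $e^{-2^j/16}$. Hence, almost surely, for all large $j$, one chosen $k$ satisfies $b_i=1$ for all $i\in(k,k+l_j]$.

The total weight of that interval is at least $l_j\rho_k\ge W_k$. Therefore

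$$W_{k+l_j}^{-1}\sum_{i=0}^{k+l_j}\rho_i\nu_i\ge\frac12-\frac18 .$$

By (2), $\limsup_kx_k\ge3/8$ almost surely, which contradicts ii). □

For example, $\beta_0=1$ and $\beta_k=1+1/k$, considered in [4], give $N_k=(k+2)/2$ and satisfy iii).

Condition iii) is strictly weaker than the usual condition $\sup_kk/N_k<\infty$. To see this, let $\tau_j/\tau_{j-1}\to\infty$, forget only at the times $\tau_j$, and choose the factor so that $N_{\tau_j}=\tau_{j-1}$. Then $k/N_k$ is unbounded. However, $\#K_h=O(h)$, since at most two of the intervals $[\tau_j,\tau_{j+1})$ contain elements of $K_h$ that exceed $h$, and each contains at most $h$ of them.

## 6 Example: Self-Tuning Regulation

Consider the plant

$$y_k=\sum_{i=1}^{n_a}a_iy_{k-i}+\sum_{i=1}^{n_b}b_iu_{k-i}+\nu_k=\phi_k\theta+\nu_k,$$

with fixed initial conditions and white Gaussian noise. Assume that the plant is minimum phase, that is, $b_1\ne0$ and all roots of $b_1z^{n_b-1}+\dots+b_{n_b}$ lie in the open unit disk. Let $(r_k)$ be a bounded predetermined command.

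Let the proposed factors be any causal function of the data. One choice is the saturated-residual rule of [4] delayed by one step, namely, $\bar\beta_0=1$ and

$$\bar\beta_k=1+\eta\min\{|e_{k-1}|,\kappa\},\qquad\eta,\kappa>0 .$$

Define $\beta_k$ by (6), and choose $u_{k-1}$ so that $\phi_k\theta_k=r_k$.

Assume that the initial estimate of $b_1$ is nonzero. Each update adds to it an $\mathcal F_k$-measurable multiple of $e_k$, which has a conditional density. The estimate thus remains nonzero, and the control is defined, almost surely.

Let $z_k\triangleq\phi_k(\theta-\theta_k)$, so that $y_k-r_k=\nu_k+z_k$. By Corollary 1, for almost every $\theta$, $\theta-\theta_k$ is the sum of a bounded sequence in $\mathcal U$ and a sequence tending to zero. Hence

$$\sum_{i\le k}z_i^2=O(1)+o\Big(\sum_{i\le k}\|\phi_i\|^2\Big).$$

The minimum-phase property and the strong law of large numbers give

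$$\sum_{i\le k}\|\phi_i\|^2=O\Big(1+\sum_{i\le k}(y_i^2+\nu_i^2)\Big)=O\Big(k+\sum_{i\le k}z_i^2\Big).$$

Combining these bounds yields $\sum_{i\le k}\|\phi_i\|^2=O(k)$ and $\sum_{i\le k}z_i^2=o(k)$. Therefore, for almost every minimum-phase plant, almost surely,

$$\limsup_{k\to\infty}\frac1k\sum_{i<k}(y_i^2+u_i^2)<\infty,\qquad\lim_{k\to\infty}\frac1k\sum_{i<k}(y_i-r_i)^2=\sigma^2 .$$

The stability and optimality obtained in [11] for ordinary RLS thus hold for every causal forgetting rule capped by (6), without a probing signal.

## Appendix A: Lemmas

**Lemma A.1.** *For all $\vartheta\in\mathbb R^n$, the recursion (1) satisfies*

$$\beta_k^{-1}\|\vartheta-\theta_k\|^2_{P_k^{-1}}+\|y_k-\phi_k\vartheta\|^2=\|\vartheta-\theta_{k+1}\|^2_{P_{k+1}^{-1}}+\|e_k\|^2_{S_k^{-1}}.$$

**Proof.** Complete the square, and use $I_p-\phi_kP_{k+1}\phi_k^{\rm T}=S_k^{-1}$, which follows from the matrix inversion lemma. □

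**Lemma A.2** ([10,11]). *Let $\sigma=1$, let $(\phi_k)$ be causal, and let $\theta\sim\mathcal N(\theta_0,P_0)$ be independent of $\omega$ and the noise. Given $\mathcal F_k$, $\theta\sim\mathcal N(\hat\theta_k,\hat P_k)$. The limits $\hat\theta_\infty$ and $\hat P_\infty$ exist almost surely, and, given all the data, $\theta\sim\mathcal N(\hat\theta_\infty,\hat P_\infty)$.*

**Proof.** The first statement follows by induction from Bayes' formula and Lemma A.1. The sequence $\hat P_k$ is nonincreasing. The remaining statements follow by applying martingale convergence to the conditional mean and the conditional characteristic function of $\theta$. □

**Lemma A.3.** *Let $X(\tau)$, $\tau\ge0$, be a continuous, piecewise continuously differentiable, nonincreasing path of $n\times n$ positive-definite matrices with $X(0)=I_n$ and $X(\tau)\to0$. Then, for every unit vector $w$,*

$$\max_{\tau\ge0}w^{\rm T}\big(X(\tau)-X(\tau)^2\big)w\ge\frac1{64n^2}.$$

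**Proof.** Let $f\triangleq w^{\rm T}(X-X^2)w$. Since $f$ is nonnegative and vanishes at $0$ and at infinity, it has a maximum $f_*$. With $Y\triangleq-\dot X\ge0$ and $v\triangleq(I_n-X)w$,

$$\dot f=w^{\rm T}Yw-2v^{\rm T}Yw\ge\tfrac12w^{\rm T}Yw-2v^{\rm T}Yv .$$

By the Cauchy–Schwarz inequality,

$$\|X^{1/4}v\|^2=w^{\rm T}X^{1/2}(I_n-X)^2w\le\big(w^{\rm T}X(I_n-X)^4w\big)^{1/2}\le\sqrt{f_*}.$$

Therefore

$$v^{\rm T}Yv\le\|X^{1/4}v\|^2\operatorname{tr}(X^{-1/2}Y)\le-2\sqrt{f_*}\,\frac{\rm d}{{\rm d}\tau}\operatorname{tr}X^{1/2}.$$

Since $\int_0^\infty w^{\rm T}Yw\,{\rm d}\tau=1$, integrating the bound on $\dot f$ gives $0\ge\frac12-4n\sqrt{f_*}$. □
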